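\documentclass[11pt]{article}
\usepackage[paper=a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{exmp}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pto}{\overset{p}{\to}}

\title{Counting Moments: \\ An Elementary Proof that Boosted IV Regression is Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bakhitov and Singh proposed \textit{boostIV}, a boosting algorithm for regression with endogenous regressors, and derived its consistency from the early stopping theory of Zhang and Yu. In this paper, we give a self-contained one-page proof of their theorem. The theorem assumes that a criterion built from $k$ moments has a unique minimizer. We observe that the weak learners must then span a space of dimension at most $k$. It remains only to sum one inequality for a quadratic form and to apply the law of large numbers to finitely many averages. The argument uses no empirical process theory, and it proves more: consistency holds in every norm, without early stopping, and without boundedness or complexity conditions.
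\end{abstract}

\section{Introduction}

Gradient boosting builds a regression function out of many small greedy steps. When the regressors are endogenous, minimizing prediction error in this way leads to the wrong target. \citet{bs}, hereafter BS, correct the procedure with instrumental variables (IVs). Their main theorem says that boosting a generalized method of moments (GMM) criterion is consistent, provided the algorithm is stopped neither too early nor too late.

The proof in BS has several layers. Convergence of the algorithm is taken from Lemmas 4.1 and 4.2 of \citet{zy}, which set up and solve a recursion involving the 1-norms of the iterates. Lemma 4.3 of the same paper and a bound on Rademacher complexity give uniform convergence of the moments, and then of the criterion, over 1-norm balls. The two parts are joined as in the proof of Theorem 3.1 of \citet{zy}. The final passage, from convergence of the criterion to convergence of the estimator, is stated without an argument.

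In this paper, we start from that final passage. It needs the minimizer of the population criterion to be unique, which BS assume. With $k$ moments, uniqueness forces the span of the weak learners to have dimension at most $k$. Boosting is then a way of computing an ordinary linear GMM estimator, and each of its steps does essentially as well as a step of coordinate descent on a positive definite quadratic form.

This route has two advantages. First, the layers above are no longer needed: there are no 1-norms to track, no recursion to solve, and no symmetrization, contraction or uniform law of large numbers. Second, several hypotheses drop out with them. In particular, the algorithm may run arbitrarily long.

Our argument draws on two lines of work. The first concerns IV estimation. That $k$ linear moments identify at most $k$ parameters is the classical order condition. It is also familiar in nonparametric problems; see \citet[Section 2.2]{vkb} for the case of a discrete instrument. Consistency of linear GMM is equally standard \citep{hansen}. Our contribution is to notice that the theorem of BS reduces to this setting. We know of no earlier proof of the theorem other than theirs.

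The second line concerns boosting as an optimization method. \citet{zy} and \citet{tem} prove convergence over general dictionaries. For least squares with finitely many regressors, \citet{fgm} bound the progress of boosting through the smallest nonzero eigenvalue of the Gram matrix. Our numerical lemma combines that idea with the deterministic form of the summation argument of \citet{rs}. We prove it from scratch.

Section \ref{sec:setup} fixes the notation and assumptions. Section \ref{sec:revisit} recalls the theorem of BS and reduces it to finite dimensions. Section \ref{sec:theory} establishes consistency, and Section \ref{sec:conclusion} comments on its scope. The complete proof is in Appendix \ref{app:proofs}. Appendix \ref{app:alt}, which the proof does not use, describes what survives without uniqueness.

\section{Set-up} \label{sec:setup}

We observe $W_i=(y_i,x_i,z_i)$, $i=1,\dots,n$, where $y_i$ is a scalar outcome, $x_i$ is a vector of possibly endogenous regressors and $z_i\in\R^k$ is a vector of instruments. Let $\cS$ be a class of measurable real functions of $x$, the weak learners, and let $V=\operatorname{span}(\cS)$ be the space of their finite linear combinations. For $f\in V$, the population and sample moments and GMM criteria are
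\begin{align*}
g_0(f)&=\E[(y-f(x))z], & Q(f)&=g_0(f)'\Omega g_0(f),\\
\hat g(f)&=\frac1n\sum_{i=1}^n(y_i-f(x_i))z_i, & \hat Q(f)&=\hat g(f)'\hat\Omega\hat g(f),
\end{align*}
where $\Omega$ and $\hat\Omega$ are symmetric $k\times k$ weight matrices. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

\begin{assumption} \label{ass:data}
\textbf{Sampling.} The $W_i$ are i.i.d., $\E\|yz\|<\infty$, and $\E\|\varphi(x)z\|<\infty$ for each $\varphi\in\cS$. The matrix $\Omega$ is positive semi-definite and $\hat\Omega\pto\Omega$.
\end{assumption}

\begin{assumption} \label{ass:algo}
\textbf{Boosting.} Starting from $\hat f_0=f_0\in V$, the algorithm sets $\hat f_{m+1}=\hat f_m+\bar\alpha_m\bar\varphi_m$, where $\bar\alpha_m\in\Lambda_m\subseteq\R$ and $\bar\varphi_m\in\cS$ satisfy
\begin{equation} \label{eq:greedy}
\hat Q(\hat f_{m+1})\le\inf_{\alpha\in\Lambda_m,\,\varphi\in\cS}\hat Q(\hat f_m+\alpha\varphi)+\epsilon_m .
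\end{equation}
The quantities $f_0$, $\Lambda_m$ and $\epsilon_m\ge0$ are fixed in advance, $0\in\Lambda_m=-\Lambda_m$, and with $h_m=\sup\Lambda_m$,
\[
\sum_{m=0}^\infty h_m=\infty,\qquad \sum_{m=0}^\infty h_m^2<\infty,\qquad \sum_{m=0}^\infty\epsilon_m<\infty .
\]
\end{assumption}

\begin{assumption} \label{ass:id}
\textbf{Identification.} $Q$ has a unique minimizer $f^*$ in $V$.\footnote{A minimizer always exists, since minimizing $Q$ amounts to projecting onto a subspace of $\R^k$. So if $f^*$ is instead taken to be the unique minimizer over a larger class, with $Q(f^*)=\inf_V Q$, it lies in $V$ anyway.}
\end{assumption}

Define the linear maps $Tv=\E[v(x)z]$ and $\hat Tv=n^{-1}\sum_i v(x_i)z_i$ from $V$ to $\R^k$. Since $g_0(f+v)=g_0(f)-Tv$, we have
\begin{equation} \label{eq:square}
Q(f+v)=Q(f)-2g_0(f)'\Omega Tv+(Tv)'\Omega Tv .
\end{equation}
The same identity holds for $\hat Q$, with $\hat g$, $\hat\Omega$ and $\hat T$ on the right.

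\section{Revisiting the consistency theorem} \label{sec:revisit}

Theorem 3 of BS is stated under Assumptions \ref{ass:data}--\ref{ass:id}\footnote{Assumption \ref{ass:data} follows from the hypotheses of their Lemma 1 and Theorem 2. Assumption \ref{ass:algo} collects their Assumptions 1 and 3 and the hypotheses of their Theorem 1. Assumption \ref{ass:id} is how they define $f^*$ in their Section 6.3.} and some further conditions. These involve the 1-norm $\|f\|_1=\inf\{\sum_j|w_j|: f=\sum_jw_j\varphi_j,\ \varphi_j\in\cS\}$ and the Rademacher complexity $R_n(\cS)=\E\sup_{\varphi\in\cS}n^{-1}\sum_i\zeta_i\varphi(x_i)$, where the $\zeta_i$ are independent random signs:
\begin{itemize}
\item[(a)] $\cS$ is uniformly bounded and closed under negation;
\item[(b)] $\E\|z\|^2<\infty$, and $t\mapsto(y-t)z$ is Lipschitz on $[-\beta,\beta]$ with constant $\gamma(\beta)$;
\item[(c)] the stopping step $\hat m$ satisfies $\|\hat f_{\hat m}\|_1\le\beta_n$, where $\gamma(\beta_n)\beta_nR_n(\cS)\to0$.
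\end{itemize}
The conclusion is that $\hat f_{\hat m}\pto f^*$ whenever $\hat m\ge m_n$ for a sequence $m_n\to\infty$. No norm is specified. We will prove this in every norm and without (a)--(c). The starting point is a dimension count.

\begin{lemma} \label{lem:dim}
Under Assumptions \ref{ass:data} and \ref{ass:id}, $\dim V\le k$.
\end{lemma}

Let $d=\dim V$. There is nothing to prove if $d=0$, so let $d\ge1$. The class $\cS$ may still be infinite, but it spans $V$ and so contains a basis $\varphi_1,\dots,\varphi_d$. Put $p=(\varphi_1,\dots,\varphi_d)'$ and define $\hat\theta_m\in\R^d$ by
\[
\hat f_m=f^*+\hat\theta_m'p .
\]
Our task is to show that $\hat\theta_m$ is small when $m$ and $n$ are large.

\section{Theoretical properties} \label{sec:theory}

Like BS, we separate the error of the algorithm from the error due to sampling. Both can now be measured in $\R^d$.

\subsection{Numerical convergence}

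A move along the $j$th coordinate vector $e_j$ adds a multiple of $\varphi_j$, so it is among the moves considered in \eqref{eq:greedy}. This is all we need to know about the algorithm. Because the criterion changes with the sample, the number of steps required must be uniform over a family of quadratics.

\begin{lemma} \label{lem:num}
Fix $d$, sequences $h_m$ and $\epsilon_m$ as in Assumption \ref{ass:algo}, and positive numbers $\lambda,L,r,\eta$. There is an integer $M$ with the following property. Let $q(\theta)=c+(\theta-\tilde\theta)'A(\theta-\tilde\theta)$ on $\R^d$, where $A$ is symmetric with eigenvalues in $[\lambda,L]$. If $\|\theta_0-\tilde\theta\|\le r$ and
\begin{equation} \label{eq:coord}
q(\theta_{m+1})\le q(\theta_m\pm h_me_j)+\epsilon_m\quad\text{for all $m$, all $j$ and both signs,}
\end{equation}
then $\|\theta_m-\tilde\theta\|\le\eta$ for all $m\ge M$.
\end{lemma}

\subsection{Statistical convergence}

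Let $G$ be the $k\times d$ matrix with columns $T\varphi_j$, and put $H=G'\Omega G$ and $u=G'\Omega g_0(f^*)$. Define $\hat G$, $\hat H$ and $\hat u$ in the same way from $\hat T$, $\hat\Omega$ and $\hat g$. By \eqref{eq:square},
\begin{equation} \label{eq:quad}
Q(f^*+\theta'p)=Q(f^*)-2u'\theta+\theta'H\theta,\qquad
\hat Q(f^*+\theta'p)=\hat Q(f^*)-2\hat u'\theta+\theta'\hat H\theta .
\end{equation}
Up to an additive constant, the sample enters the criterion only through $\hat u$ and $\hat H$.

\begin{lemma} \label{lem:stat}
Under Assumptions \ref{ass:data} and \ref{ass:id}, $H$ is positive definite, $\hat H\pto H$ and $\hat u\pto0$.
\end{lemma}

\subsection{Consistency}

When $\hat H$ is positive definite, the sample criterion is minimized at the linear GMM estimator $\tilde\theta=\hat H^{-1}\hat u$, and
\[
\|\hat\theta_m\|\le\|\hat\theta_m-\tilde\theta\|+\|\tilde\theta\| .
\]
Lemma \ref{lem:num} controls the first term and Lemma \ref{lem:stat} the second. This gives the main result, which contains Theorem 3 of BS.\footnote{Wherever measurability is in question, probabilities and expectations are understood to be outer ones.}

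\begin{theorem} \label{thm:main}
Let Assumptions \ref{ass:data}--\ref{ass:id} hold and let $m_n\to\infty$. Then for every norm or seminorm $N$ on $V$,
\[
\sup_{m\ge m_n}N(\hat f_m-f^*)\pto0 .
\]
In particular, $\hat f_{\hat m}\pto f^*$ and $Q(\hat f_{\hat m})\pto Q(f^*)$ for every data-dependent stopping step $\hat m\ge m_n$.
\end{theorem}

For bounded weak learners, $N$ can be the supremum norm, the $L^2$ norm or the 1-norm. The proof never uses the bound $|\bar\alpha_m|\le h_m$. It therefore also covers unrestricted steps, $\Lambda_m=\R$: apply Lemma \ref{lem:num} with $h_m=1/(m+1)$.

\section{Conclusion} \label{sec:conclusion}

We have derived the consistency theorem of BS from a dimension count, one descent inequality and the weak law of large numbers. Early stopping and complexity bounds play no part.

The proof also clarifies the scope of the theorem. Both their statement and ours concern the iteration \eqref{eq:greedy} with a fixed vector of instruments. Both require a unique minimizer, which rules out classes with an infinite-dimensional span, such as all regression stumps in a continuous regressor. For such classes Appendix \ref{app:alt} gives convergence of the criterion. Convergence of the estimator itself, with instruments that grow in number or are learnt from the data as in the implemented version of boostIV, is a separate question that neither theorem addresses.

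\appendix

\section{Proofs} \label{app:proofs}

\subsection{Proof of Lemma \ref{lem:dim}}

If $v\in V$ and $\Omega Tv=0$, then $Q(f^*+v)=Q(f^*)$ by \eqref{eq:square}, so $v=0$ by uniqueness. Hence the linear map $\Omega T:V\to\R^k$ is injective. \qed

\subsection{Proof of Lemma \ref{lem:num}}

After a translation we may take $c=0$ and $\tilde\theta=0$. Then
\[
q(\theta\pm he_j)=q(\theta)\pm2h(A\theta)_j+h^2A_{jj},\qquad A_{jj}\le L .
\]
Since $\|A\theta\|\ge\lambda\|\theta\|$, some coordinate has $|(A\theta)_j|\ge\lambda\|\theta\|/\sqrt d$. Using that coordinate and the favorable sign in \eqref{eq:coord} gives
\begin{equation} \label{eq:descent}
q(\theta_{m+1})\le q(\theta_m)-\kappa h_m\|\theta_m\|+\delta_m,\qquad\text{where }\kappa=2\lambda/\sqrt d,\quad\delta_m=Lh_m^2+\epsilon_m .
\end{equation}
Sum over $m$. As $q\ge0$ and $q(\theta_0)\le Lr^2$,
\begin{equation} \label{eq:sum}
\kappa\sum_{m=0}^\infty h_m\|\theta_m\|\le K:=Lr^2+\sum_{m=0}^\infty\delta_m<\infty .
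\end{equation}
Define $\rho>0$ by $2L\rho^2=\lambda\eta^2$. Choose $\ell$ with $\sum_{m\ge\ell}\delta_m\le L\rho^2$, and then $M$ with $\kappa\rho\sum_{\ell\le m<M}h_m>K$. These choices depend only on the fixed quantities. By \eqref{eq:sum}, $\|\theta_i\|\le\rho$ for some $i$ with $\ell\le i<M$. For any $m\ge M$, summing \eqref{eq:descent} from $i$ to $m-1$ yields
\[
\lambda\|\theta_m\|^2\le q(\theta_m)\le q(\theta_i)+L\rho^2\le2L\rho^2=\lambda\eta^2 ,
\]
as required. \qed

\subsection{Proof of Lemma \ref{lem:stat}}

By \eqref{eq:quad} and Assumption \ref{ass:id}, the function $\theta'H\theta-2u'\theta$ has its unique minimum at $\theta=0$. Its gradient vanishes there, so $u=0$, and then $\theta'H\theta>0$ for all $\theta\ne0$. The finitely many entries of $\hat G$ and $\hat g(f^*)$ are averages of integrable i.i.d.\ variables, so $\hat G\pto G$ and $\hat g(f^*)\pto g_0(f^*)$. Together with $\hat\Omega\pto\Omega$, this gives $\hat H\pto H$ and $\hat u\pto u=0$. \qed

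\subsection{Proof of Theorem \ref{thm:main}}

Fix $\eta>0$. By Lemma \ref{lem:stat} we can choose $0<\lambda<L$ such that the eigenvalues of $H$ lie in $(\lambda,L)$, and the event
\[
E_n=\bigl\{\text{the eigenvalues of $\hat H$ lie in $[\lambda,L]$, and }\|\hat u\|\le\lambda\eta\bigr\}
\]
has probability tending to one. Take $M$ from Lemma \ref{lem:num} with $r=\|\hat\theta_0\|+\eta$. Since $f_0$ is fixed, $M$ depends neither on the sample nor on $n$.

On $E_n$, the vector $\tilde\theta=\hat H^{-1}\hat u$ satisfies $\|\tilde\theta\|\le\eta$, and so $\|\hat\theta_0-\tilde\theta\|\le r$. Completing the square in \eqref{eq:quad} shows that $q(\theta)=\hat Q(f^*+\theta'p)$ has the form required in Lemma \ref{lem:num}, with $A=\hat H$. The iterates $\hat\theta_m$ satisfy \eqref{eq:coord} by \eqref{eq:greedy}, because $\varphi_j\in\cS$, the points $\pm h_m$ lie in the closure of $\Lambda_m$, and $q$ is continuous. Hence on $E_n$ we have $\|\hat\theta_m\|\le2\eta$ for all $m\ge M$.

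As $m_n\ge M$ for large $n$ and $\eta$ was arbitrary, $\sup_{m\ge m_n}\|\hat\theta_m\|\pto0$. The theorem follows, since $N(\hat f_m-f^*)\le\|\hat\theta_m\|\sum_jN(\varphi_j)$ and $Q(\hat f_m)-Q(f^*)=\hat\theta_m'H\hat\theta_m$. \qed

\section{Alternative identification condition} \label{app:alt}

Assumption \ref{ass:id} cannot be dropped from the theorem of BS, even when the conditional model $\E[y-f(x)\mid z]=0$ is identified.

\begin{exmp}
Let $x=z$ be uniform on $\{0,1\}$, so that the instrument is complete, and let $y=0$. Take $\Omega=\hat\Omega=1$, $\cS=\{\pm x,\pm(1-x)\}$, $f_0=0$, $\epsilon_m=0$ and $\Lambda_m=[-h_m,h_m]$ with $h_m=1/(m+1)$. Every multiple of $1-x$ has $\hat Q=0$. So $\hat f_m=t_m(1-x)$ is a valid run whenever $t_0=0$ and $|t_{m+1}-t_m|\le h_m$. Since $\sum_m h_m=\infty$, the $t_m$ can stay in $[0,1]$ and visit both endpoints infinitely often. Conditions (a)--(c) hold with $\beta_n=1$. If we stop at a step $\hat m\ge n$ with $t_{\hat m}=0$ for even $n$ and $t_{\hat m}=1$ for odd $n$, the estimator has no limit.
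\end{exmp}

The criterion itself can still converge, whatever the dimension of $V$. Only for this supplementary statement do we use (a)--(c) and the method of \citet{zy}.

\begin{proposition} \label{prop:alt}
Let Assumptions \ref{ass:data} and \ref{ass:algo} and conditions (a)--(c) hold, with $\hat\Omega$ positive semi-definite and $\hat m\ge m_n\to\infty$. Suppose that $g_0$ takes the same value at all minimizers of $Q$ in $V$, and let $f^*$ be one of them. Then $T(\hat f_{\hat m}-f^*)\pto0$, and hence $Q(\hat f_{\hat m})\pto Q(f^*)$.
\end{proposition}

The condition on $g_0$ is automatic when $\Omega$ is positive definite. It also holds when $f^*$ is unique only up to null sets. In that case $Tv=0$ exactly when $v(x)=0$ almost surely, so $Tv\mapsto\operatorname{ess\,sup}|v(x)|$ is a norm on $T(V)\subseteq\R^k$, and the proposition gives $\hat f_{\hat m}\pto f^*$ in $L^\infty$.

\begin{proof}
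Let $C$ bound the weak learners and let $\gamma=\operatorname{ess\,sup}\|z\|$. Condition (b) gives $\gamma\le\gamma(\beta)$ for all $\beta>0$, so $\gamma\beta_nR_n(\cS)\to0$. We work on the event $\|\hat\Omega\|\le\|\Omega\|+1$, whose probability tends to one. Put $\delta_m=C^2\gamma^2(\|\Omega\|+1)h_m^2+\epsilon_m$ and
\[
\Delta_m=\hat Q(\hat f_m)-\hat Q(f^*),\qquad a_m=2\sup_{\varphi\in\cS}|\hat g(\hat f_m)'\hat\Omega\hat T\varphi|,\qquad s_m=1+\|f_0-f^*\|_1+\sum_{j<m}h_j .
\]
Apply the sample version of \eqref{eq:square} at $\hat f_m$. The choice $v=f^*-\hat f_m$ gives $\Delta_m\le a_m\|v\|_1\le a_ms_{m+1}$. The choices $v=\pm h_m\varphi$, together with \eqref{eq:greedy}, give $\Delta_{m+1}\le\Delta_m-h_ma_m+\delta_m$. Therefore $s_{m+1}\Delta_{m+1}\le s_m\Delta_m+s_{m+1}\delta_m$, which telescopes to
\[
\Delta_m\le\frac{s_0}{s_m}\hat Q(f_0)+\sum_{j<m}\frac{s_{j+1}}{s_m}\delta_j .
\]
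Here $s_m\to\infty$, $\hat Q(f_0)=O_p(1)$, and the sum is nonrandom and tends to zero by dominated convergence. Thus $\Delta_{\hat m}\le o_p(1)$.

Next, let $D_n=\sup_{\varphi\in\cS}\|(\hat T-T)\varphi\|$. The symmetrization inequality \citep[Lemma 2.3.1]{vw} states that, over any class of integrable functions $\psi$,
\[
\E\sup_\psi\Bigl|\sum_i\bigl(\psi(W_i)-\E\psi(W_i)\bigr)\Bigr|\le2\,\E\sup_\psi\Bigl|\sum_i\zeta_i\psi(W_i)\Bigr| .
\]
Apply it to each coordinate of $\varphi(x)z$. The function $b\mapsto\E_\zeta\sup_\varphi|\sum_i\zeta_ib_i\varphi(x_i)|$ is convex on $[-\gamma,\gamma]^n$ and takes the same value at every vertex, so it is largest at $b=(\gamma,\dots,\gamma)$. As $\cS=-\cS$, we obtain $\E D_n\le2k\gamma R_n(\cS)$. Hence $\xi=(\hat T-T)(\hat f_{\hat m}-f^*)$ satisfies $\|\xi\|\le\beta_nD_n+\|(\hat T-T)f^*\|=o_p(1)$.

Finally, by \eqref{eq:square} and the condition on $g_0$, the function $w'\Omega w-2g_0(f^*)'\Omega w$ on the subspace $T(V)$ has its unique minimum at $0$. So on $T(V)$ its linear term vanishes and $w'\Omega w\ge\lambda\|w\|^2$ for some $\lambda>0$. With $w=T(\hat f_{\hat m}-f^*)$,
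\[
o_p(1)\ge\Delta_{\hat m}=(w+\xi)'\hat\Omega(w+\xi)-2\hat g(f^*)'\hat\Omega(w+\xi)\ge\lambda\|w\|^2-o_p(1)\,(1+\|w\|^2),
\]
which forces $w\pto0$.
\end{proof}

\end{document}
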